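\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Calculating principal eigen-functions and value functions by
simulation alone: controlled kernels with bounded densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-sensitive control and worst-case large deviations lead to the
eigen-problem $\lambda h=\max_a Q_a(h)$ for finitely many non-negative
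integral kernels. We study the cost of solving it on a general state space
when transitions can be simulated but densities cannot be evaluated. Suppose
that the densities are bounded above and away from zero, and fix these bounds
and the number of kernels. We show that the eigen-value, and the
eigen-function at a given point, can be found to accuracy $\eps$ from
$\eps^{-2-o(1)}$ simulated transitions as $\eps\to0$. No metric, smoothness
or basis of functions is used. The same holds for average reward problems
and zero-sum games. For discounted control we need only an upper bound on the
densities, relative to a measure which can be sampled. With at least two
actions and any fixed discount factor, the worst-case cost of that problem is
shown to be $\eps^{-2}\exp(\Theta(\sqrt{\log(1/\eps)}))$. The lower bound
also holds for the eigen-value.

\medskip\noindent
Keywords: eigen-functions, branching particle methods, optimal control,
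multilevel Monte Carlo, complexity lower bounds
\end{abstract}

\section{Introduction}

Let $\X$ be a state space. For each action $a\in\{1,\dots,A\}$, let $G_a$ be
a positive function, let $M_a$ be a Markov kernel, and put
$Q_a(x,dy):=G_a(x)M_a(x,dy)$. This paper concerns the equation
\begin{equation}
\lambda_\star h_\star(x)=\max_a Q_a(h_\star)(x),\label{eq:intro}
\end{equation}
and its additive counterparts, the average reward and discounted Bellman
equations. The number $\log\lambda_\star$ is the largest exponential growth
rate that a controller can achieve, and $\log h_\star$ is the associated
value function \cite{HM,AB}.

For $A=1$, Whiteley and Kantas \cite{WK} approximate $h_\star$ by a
forward-backward particle algorithm, assuming that the kernel has a density
bounded above and away from zero. They apply it to rare events and to those
control problems whose Bellman equation can be made linear. Their forward
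pass uses only simulation. It gives $\lambda_\star$ to accuracy $\eps$ at
cost $O(\eps^{-2}\log(1/\eps))$ \cite{DD}. Their backward pass evaluates the
density between all pairs of particles in successive generations, at a cost
of order $\eps^{-4}$ per step. Random grids and stochastic meshes
\cite{Rust,BG,BSZ} treat a maximum over actions in a similar way, and they
also evaluate densities.

Many models are available only as simulators, and then the maximum is a
serious obstacle. Two particles never visit the same point, so it appears
that each must grow its own tree of descendants in order to choose an action.
For discount factor $\beta$, sparse sampling \cite{KMN} has a cost which is
super-polynomial in $1/\eps$. The multilevel scheme of \cite{BJKK} costs
$\eps^{-c}$, where $c\to\infty$ as $\beta\to1$; see \cite{MRZ} for
regularized problems. The example in \cite{KMN} shows that such growth of
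the exponent is unavoidable for arbitrary kernels. Exponents near two are
known for a fixed horizon \cite{SW}, and under conditions on the gaps between
action values \cite{GVM}. In reinforcement learning, bounded densities are a
standard assumption, used together with a class of functions that
approximates the solution \cite{MS}.

Related questions are taken up in the recent preprints \cite{P1,P2,P3}, of
which we have seen only parts. The closest in method is \cite{P2}. It uses a
known modulus of continuity to compare each kernel with its value on a
finite-dimensional grid, and applies a recursion to the small remainder. In
our setting there is no distance between states, and hence no grid.

We show that the assumption of \cite{WK} is enough by itself to restore the
Monte Carlo exponent, even though the densities are never seen. Write
$L:=\log(1/\eps)$. With $A$, the density bounds and $\beta$ fixed, and
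$\eps$ small enough, our contributions are as follows.
\begin{itemize}
\item Under two-sided density bounds, $\lambda_\star$ and $h_\star(x)$ can be
computed with $\eps^{-2-8\log\log L/\log L}$ simulator calls. So can the
solutions of average reward problems and zero-sum games (Theorem
\ref{thm:general} and Corollary \ref{cor:eig}). The algorithm accelerates a
non-smooth fixed point iteration by re-using its own earlier corrections.
\item For discounted control, with densities bounded above relative to a
measure which can be sampled, $\eps^{-2}e^{C\sqrt L}$ calls suffice (Theorem
\ref{thm:disc}). No condition on action gaps is imposed.
\item With two or more actions, every algorithm needs $\eps^{-2}e^{c\sqrt L}$
calls in the worst case, even under two-sided bounds. This holds for the
eigen-value, the average reward and the discounted value (Theorem
\ref{thm:lower}).
\end{itemize}
Thus the optimal exponent is two for all three problems, but a second action
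rules out any bound of the form $\eps^{-2}L^k$. For the discounted problem
the correction is determined up to the constant in front of $\sqrt L$.

\subsection{Organization of the paper}

Section \ref{sec:eig} gives the assumptions and the deterministic facts
behind the first algorithm. Section \ref{sec:app} describes applications.
The algorithms and main results are in Section \ref{sec:main}, and their
limitations are discussed in Section \ref{sec:discussion}. The longer proofs
are in the appendix.

\section{The eigen-problem}\label{sec:eig}

\subsection{Notation and assumptions}

Let $(\X,\mathcal B)$ be a measurable space and $\mathcal L$ the space of
bounded measurable functions on it, with supremum norm $\|\cdot\|$. We write
$\osc f:=\sup f-\inf f$, and $[u]_b^c$ for the point of $[b,c]$ nearest to
$u$. In place of the maximum we allow any non-decreasing map
$\val:\mathbb R^A\to\mathbb R$ such that
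$\val_a(cu_a+c')=c\val_a(u_a)+c'$ for $c>0$ and $c'\in\mathbb R$. Examples
are the maximum, the minimum and the value of a matrix game with entries
$u_a$. Such a map is $1$-Lipschitz for the maximum norm, and lies between the
minimum and the maximum. We use two assumptions.
\begin{itemize}
\item[\textbf{(U)}] There are a probability measure $\nu$ and a constant
$\kappa>1$ such that $M_a(x,\cdot)\le\kappa\nu$ for all $x,a$.
\item[\textbf{(H)}] In addition to \textbf{(U)},
$M_a(x,\cdot)\ge\kappa^{-1}\nu$ and $\kappa^{-1}\le G_a(x)\le\kappa$ for all
$x,a$.
\end{itemize}
Up to the values of the constants, \textbf{(H)} is the assumption of
\cite{WK} imposed on each $Q_a$ with a common $\nu$. We write $\|\cdot\|_2$
for the norm of $L_2(\nu)$.

A \emph{call} to the simulator at $(x,a)$ returns an independent draw from
$M_a(x,\cdot)$ together with $G_a(x)$, or the reward $r_a(x)$ in additive
problems. A draw from $\nu$ also counts as a call. Under \textbf{(H)} this
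requires nothing extra, since \textbf{(H)} remains true with
$(M_1(x_0,\cdot),\kappa^2)$ in place of $(\nu,\kappa)$, for any $x_0$. The
\emph{cost} of an algorithm is the number of its calls. The map $\val$ and
the constants in the assumptions are known.

\subsection{Existence and stability of the eigen-quantities}

Put $M_0(x,\cdot):=\nu$. All our problems are fixed point equations for an
operator
\[
Tf(x):=F\bigl(x,M_0f(x),\dots,M_Af(x)\bigr),
\]
where $F$ is measurable and $F(x,\cdot)$ is known after $A$ calls at $x$. The
properties of $T$ that we need are the following.
\begin{itemize}
\item[\textbf{(T)}] There are $K\ge1$ and $\rho\in(0,1)$ such that:
\begin{enumerate}
\item $\|M_af\|\le K\|f\|_2$ for all $f\in\mathcal L$ and $0\le a\le A$;
\item $|F|\le K$, and each $F(x,\cdot)$ is $K$-Lipschitz for the maximum norm;
\item $T$ has a fixed point $f_\star$, and
$\|T^nf-f_\star\|\le K\rho^n\|f-f_\star\|$ for all $f\in\mathcal L$, $n\ge0$.
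\end{enumerate}
\end{itemize}
The first property follows from \textbf{(U)}. The next result is a standard
consequence of contraction in Hilbert's projective metric \cite{Bir}. A proof
is included in the appendix.

\begin{prop}\label{prop:eig}
Under \textbf{(H)} there is a unique pair $(\lambda_\star,h_\star)$, with
$h_\star\in\mathcal L$ positive, such that
\begin{equation}
\lambda_\star h_\star=\val_a Q_a(h_\star),\qquad\nu(h_\star)=1.\label{eq:E}
\end{equation}
Moreover \textbf{(T)} holds, with constants depending only on $\kappa$, for
\[
F(x,u):=\val_a\Bigl(G_a(x)\bigl[u_a/(u_0\vee\kappa^{-2})\bigr]_{1/\kappa}^{\kappa}\Bigr),
\qquad f_\star=\lambda_\star h_\star,
\]
and $\kappa^{-2}\le f_\star\le\kappa^2$.
\end{prop}

\subsection{Deterministic approximations}

Our approximations to $f_\star$ are stored as formulas, which we call
\emph{recipes}. The zero function is a recipe of depth $0$. If $f_1,\dots,f_l$
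are recipes of depth at most $D$ and $\sum_i|b_i|\le3$, then
$T(\sum_ib_if_i)$ is a recipe of depth at most $D+1$.

Each unit of depth will multiply the cost of evaluating a recipe. Plain
iteration of $T$ needs a depth proportional to $L$, and this is what raises
the exponent. We shall achieve depth $o(L)$, because under \textbf{(T)} the
normalized errors of successive iterates cannot keep pointing in new
directions. To make this precise, define the Hilbertian semi-norm
$|e|_M:=(\sum_{a=0}^A\|M_ae\|_2^2)^{1/2}$. By \textbf{(T)},
\begin{equation}
\|Tf-Tg\|\le K^2\|f-g\|_2,\qquad\|Tf-Tg\|_2\le K|f-g|_M.\label{eq:lip}
\end{equation}

\begin{lem}\label{lem:few}
Assume \textbf{(T)} and let $\theta>0$. Suppose that
$e_1,\dots,e_n\in\mathcal L$ satisfy $\|e_i\|_2\le2$ and
\[
\Bigl|e_i-\sum_{l<i}\alpha_le_l\Bigr|_M>\theta
\quad\text{for all }i\le n\text{ and }\alpha\in[-1,1]^{i-1}.
\]
Then $n\le9(A+1)K^2\theta^{-2}$.
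\end{lem}

\begin{proof}
Let $\Gamma_i$ be the Gram matrix of $e_1,\dots,e_i$ for $|\cdot|_M$. By the
Schur complement formula,
\[
\frac{\det(I+\theta^{-2}\Gamma_i)}{\det(I+\theta^{-2}\Gamma_{i-1})}
=1+\min_{\alpha\in\mathbb R^{i-1}}
\Bigl\{\sum_{l<i}\alpha_l^2+\theta^{-2}\Bigl|e_i-\sum_{l<i}\alpha_le_l\Bigr|_M^2\Bigr\}\ge2,
\]
since the first term in braces exceeds one outside the cube and the second
exceeds one inside it. Let $\sigma_l^2$ be the eigen-values of $\Gamma_n$,
with $\sigma_l\ge0$. As $\log(1+u^2)\le u$ for $u\ge0$, we get
$n\log2\le\theta^{-1}\sum_l\sigma_l$.

The $\sigma_l$ are the singular values of the composition of two maps. The
first is $\alpha\mapsto\sum_i\alpha_ie_i\in L_2(\nu)$, with Hilbert-Schmidt
norm at most $2\sqrt n$. The second is $e\mapsto(M_0e,\dots,M_Ae)$. For
orthonormal $(\phi_l)$, the first part of \textbf{(T)} applied to
$\sum_lM_a\phi_l(x)\,\phi_l$ gives $\sum_l(M_a\phi_l(x))^2\le K^2$. So the
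second map has Hilbert-Schmidt norm at most $K\sqrt{A+1}$. Hence
$\sum_l\sigma_l\le2K\sqrt{(A+1)n}$, and $4/(\log2)^2<9$.
\end{proof}

The determinant argument is borrowed from the analysis of linear bandits
\cite{DHK}. Combining past iterates is the idea of Anderson acceleration
\cite{And}, and for linear equations compactness is known to make Krylov
methods converge super-linearly \cite{Win}. Here $T$ need not be
differentiable, even at $f_\star$.

\section{Applications}\label{sec:app}

\subsection{Exponential moments of controlled chains}

Let $G_a=e^{\alpha U}$ for some $U\in\mathcal L$, and let $\val=\max$. By
dynamic programming, the supremum over policies of
$\E_x\exp(\alpha\sum_{p<n}U(X_p))$ is obtained by applying
$f\mapsto\max_aQ_af$ to the unit function $n$ times. Under \textbf{(H)} it
therefore lies between two constant multiples of $\lambda_\star^nh_\star(x)$.
So $\log\lambda_\star$ governs Chernoff bounds which hold for all policies at
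once. With $\val=\min$ it is the optimal risk-sensitive cost. The case $A=1$
is the eigen-problem behind both applications in \cite{WK}.

\subsection{Optimal control with average or discounted rewards}

For measurable rewards with $|r_a|\le1$, consider the Bellman equations
\begin{align}
\varsigma_\star+v_\star&=\val_a(r_a+M_av_\star),\qquad\nu(v_\star)=0,\label{eq:avg}\\
V_\star&=\val_a(r_a+\beta M_aV_\star),\qquad0<\beta<1.\label{eq:disc}
\end{align}
Here the condition on $G_a$ in \textbf{(H)} is void. Put $H:=1/(1-\beta)$.

\begin{prop}\label{prop:add}
Under \textbf{(H)}, equation \eqref{eq:avg} has a unique bounded solution,
and $f_\star=v_\star+\kappa\varsigma_\star$ is the fixed point of an operator
satisfying \textbf{(T)}. Under \textbf{(U)} the same holds for
\eqref{eq:disc}, with $f_\star=V_\star$. The constants depend only on
$\kappa$, and on $(\kappa,\beta)$, respectively.
\end{prop}

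\begin{proof}
With $f=v_\star+\kappa\varsigma_\star$, equation \eqref{eq:avg} is equivalent
to $f=\val_a(r_a+M_af-\nu(f)/\kappa)$. The kernels $M_a-\nu/\kappa$ are
non-negative with mass $1-1/\kappa$. So the right side is a contraction on
$\mathcal L$, and its fixed point has norm at most $\kappa$. Truncation at
$\pm\kappa$ preserves the contraction and the fixed point, and makes $F$
bounded. For \eqref{eq:disc}, truncate at $\pm H$.
\end{proof}

\section{Particle approximations and their cost}\label{sec:main}

\subsection{The algorithm for eigen-quantities}

Recipes are evaluated by a branching system of particles, organized by the
multilevel principle \cite{Hei,Gil}. Nested estimators of this kind are used
in \cite{SW,BJKK}. We need the dependence on depth to be explicit.

\begin{lem}\label{lem:eval}
Assume \textbf{(T)}. There is $C_1=C_1(A,K)$ with the following property. Let
$0<\delta\le1$, let $j\ge0$ be an integer, let $x\in\X$, and let $f$ be a
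recipe of depth at most $D$. Then $f(x)$ has an estimator
$\hat f_j(x)\in[-K,K]$ with root mean square error at most $2^{-j}$ and cost
at most $(C_1\delta^{-2})^D2^{(2+\delta)j}$. The same holds for $\nu(f)$,
with $D+1$ in place of $D$.
\end{lem}

Set $\eta:=L^{-1/3}$ and $s_k:=K\eta^k$. Let $n$ and $m$ be the least positive
integers with $K^2s_n\le\eps$ and $K^3\rho^{m-1}\le\eta/4$, and put
\[
d:=\lceil144(A+1)K^4\eta^{-2}\rceil,\qquad q:=\lceil16K^2d/\eta\rceil.
\]
Each stage of Algorithm \ref{alg:one} reduces the error by the factor $\eta$.
This can always be done by $m+1$ applications of $T$. The algorithm tries to
imitate them by a single application, using corrections stored at earlier
stages. When it cannot, it stores the new correction. Lemma \ref{lem:few}
limits how often that happens.

\begin{algorithm}[H]
\caption{Fixed point iteration with re-used corrections}\label{alg:one}
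Set $f_0=0$ and $J=\emptyset$. For $k=0,\dots,n-1$:
\begin{enumerate}
\item Define $g_k:=T^mf_k$ and $e_k:=(g_k-f_k)/s_k$.
\item For each $\alpha\in([-1,1]\cap q^{-1}\mathbb Z)^J$ define
\[
f_{k,\alpha}:=T\Bigl(f_k+s_k\sum_{l\in J}\alpha_le_l\Bigr),
\]
and estimate $\|f_{k,\alpha}-Tg_k\|_2$ to within $s_{k+1}/8$ by simulation,
as in Appendix \ref{app:general}.
\item If some estimate is at most $s_{k+1}/2$, set $f_{k+1}:=f_{k,\alpha}$
for that $\alpha$. Otherwise set $f_{k+1}:=Tg_k$ and add $k$ to $J$. If now
$|J|>d$, stop and return $0$.
\end{enumerate}
Return the recipe $Tf_n$.
\end{algorithm}

\begin{thm}\label{thm:general}
Assume \textbf{(T)}. There is $\eps_0(A,K,\rho)>0$ such that, for
$\eps\le\eps_0$, Algorithm \ref{alg:one} has cost at most
\[
\eps^{-2}\exp\Bigl(\frac{7L\log\log L}{\log L}\Bigr),
\]
and with probability at least $0.95$ its output $f$ satisfies
$\|f-f_\star\|\le\eps$. For any $x$, the same number of further calls gives
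estimates of $f(x)$ and $\nu(f)$ with root mean square error at most $\eps$.
\end{thm}

\begin{cor}\label{cor:eig}
Assume \textbf{(H)}, let $x\in\X$ and let $\eps\le\eps_0(A,\kappa)$. With
probability at least $3/4$, the pair $(\lambda_\star,h_\star(x))$ in
\eqref{eq:E} can be computed to within $\eps$ at cost
$\eps^{-2-8\log\log L/\log L}$. So can $(\varsigma_\star,v_\star(x))$ in
\eqref{eq:avg}. The same holds for $V_\star(x)$ in \eqref{eq:disc}, under
\textbf{(U)} and for $\eps\le\eps_0(A,\kappa,\beta)$.
\end{cor}

\begin{proof}
By Propositions \ref{prop:eig} and \ref{prop:add}, each quantity is a
Lipschitz function of $(f_\star(x),\nu(f_\star))$. For instance,
$\lambda_\star=\nu(f_\star)\ge\kappa^{-2}$ and $h_\star=f_\star/\nu(f_\star)$.
Apply Theorem \ref{thm:general} with a small constant multiple of $\eps$, and
use Chebyshev's inequality.
\end{proof}

\subsection{A sharper algorithm for discounted control}

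Now let $\val=\max$ in \eqref{eq:disc}. Algorithm \ref{alg:two} is a form of
approximate policy iteration \cite{BT} in which a policy is a randomized
procedure. Run at a state $x$, it produces actions $a_0,a_1,\dots$ of
increasing quality. The law of $a_j$ defines a stationary policy $\pi_j$. Let
$V_j$ be its value function, and put $W_j(x,a):=r_a(x)+\beta M_aV_j(x)$.

The differences $W_j-W_{j-1}$ are estimated through the performance
difference identity \cite{KL}, and the estimate vanishes unless the action
changes. A state has fewer than $A$ non-zero gaps between its optimal value
and its action values. So changes of action are likely at only a bounded
number of levels $j$. Assumption \textbf{(U)} turns this into a variance bound
which holds for every starting point.

For a number of levels $n\ge2$, put $t_j:=((1+\beta)/2)^j$ and
$R:=\lceil\log_2n\rceil$. The algorithm also uses positive numbers
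$\theta_1,\dots,\theta_n$, which are found in turn by pilot runs (Appendix
\ref{app:disc}). Put $B_k:=\prod_{j=1}^k(1+\theta_j)$ and
\[
\mu_{k,0}:=\frac{H^2B_k}{t_k^2},\qquad
\mu_{k,j}:=\frac{\kappa H^2\theta_jt_{j-1}^2B_k}{t_k^2B_{j-1}},\quad1\le j\le k.
\]

\begin{algorithm}[H]
\caption{Multilevel policy iteration. Every use of a routine has fresh
randomness.}\label{alg:two}
\underline{Actions at $x$.} Set $a_0=1$. To obtain $a_{j+1}$ from $a_j$, for
$i=1,\dots,R$:
\begin{enumerate}
\item Let $Z_i\in\mathbb R^A$ be the coordinate-wise median of five averages,
each of $3Ai$ copies of $\widehat W_j(x,\cdot)$.
\item If $\max_aZ_i(a)-Z_i(a_j)\le3t_j$, set $a_{j+1}=a_j$ and stop.
\end{enumerate}
If there was no stop, let $a_{j+1}$ be the first maximizer of $Z_R$.

\medskip
\underline{Increment $\xi_j(x,a)$.} Draw $Y_0\sim M_a(x,\cdot)$, and draw $S$
with $\P(S=s)=(1-\beta)\beta^s$, $s\ge0$. Follow $\pi_j$ from $Y_0$ for $S$
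steps, arriving at $Y$. If $j=0$, return $r_a(x)+\beta Hr_1(Y)$. Otherwise
generate $a_0,\dots,a_j$ at $Y$ and one copy of $\widehat W_{j-1}(Y,\cdot)$,
and return
\[
\beta H\bigl[\widehat W_{j-1}(Y,a_j)-\widehat W_{j-1}(Y,a_{j-1})\bigr].
\]
\underline{Estimate $\widehat W_k(x,a)$.} For $j=0,\dots,k$, add up a
Poisson$(\mu_{k,j})$ number of copies of $\xi_j(x,a)$ and divide by
$\mu_{k,j}$. Return the sum over $j$.

\medskip
\underline{Output.} $\max_a\widehat W_n(x,a)$.
\end{algorithm}

\begin{thm}\label{thm:disc}
Assume \textbf{(U)} and let $\val=\max$. There are $C<\infty$ and $\eps_0>0$,
depending only on $(A,\kappa,\beta)$, with the following property. For any
$x$ and $\eps\le\eps_0$, the value $V_\star(x)$ can be computed to within
$\eps$, with probability at least $3/4$, at cost at most
$\eps^{-2}e^{C\sqrt L}$. This includes the pilot runs.
\end{thm}

\subsection{A lower bound for all algorithms}

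Our algorithms call the simulator only at $x$ and at states it has returned.
The lower bound also applies to algorithms which inspect states, and call the
simulator wherever they like.

\begin{thm}\label{thm:lower}
Let $A\ge2$, $\val=\max$, $\kappa>1$ and $0<\beta<1$. There are $c,\eps_0>0$,
depending only on $(\kappa,\beta)$, such that the following holds for
$\eps\le\eps_0$. Fix one of the targets $\lambda_\star$, $\varsigma_\star$ or
$V_\star(x)$. Suppose that an algorithm of cost at most $N$ finds it to within
$\eps$, with probability at least $3/4$, for every model on a finite set which
satisfies \textbf{(H)} with $\nu$ uniform. Then
\[
N\ge\eps^{-2}e^{c\sqrt L}.
\]
\end{thm}

\section{Discussion}\label{sec:discussion}

Theorems \ref{thm:disc} and \ref{thm:lower} match up to the constant in front
of $\sqrt L$. For the eigen-problem and the average reward problem we have
found the exponent, but the correction is only located between $e^{c\sqrt L}$
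and $\exp(8L\log\log L/\log L)$. The proof of Theorem \ref{thm:disc} does not
carry over, because it relies on stopping each path at a geometric time.

The results are asymptotic in $\eps$. The thresholds $\eps_0$ given by the
proofs are extremely small, and we make no claim about practical performance.
The constants do not involve $\X$ directly, but $\kappa$ typically grows
exponentially with dimension, as it does for random grids \cite{Bray}. It
would be interesting to replace \textbf{(H)} by a drift condition, and to
remove the need to sample $\nu$ under \textbf{(U)}.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:eig}}

The function $F$ takes values in $[\kappa^{-2},\kappa^2]$. It is Lipschitz,
because on $\{w\ge\kappa^{-2}\}$ the partial derivatives of
$[u/w]_{1/\kappa}^\kappa$ are at most $\kappa^3$ in modulus. Let $\mathcal K$
be the set of functions in $\mathcal L$ with values in
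$[\kappa^{-2},\kappa^2]$. On $\mathcal K$ the truncations are inactive, so
$Tf=\val_aQ_af/\nu(f)$.

Let $f,g\in\mathcal K$ and put $\mathsf d(f,g):=\osc\log(g/f)$. The derivative
in $s\in[0,1]$ of $\log Q_a(f^{1-s}g^s)(x)$ is the mean of $\log(g/f)$ under
the probability measure proportional to $f^{1-s}g^sM_a(x,\cdot)$. This measure
dominates $\kappa^{-2}$ times the probability measure proportional to
$f^{1-s}g^s\nu$. Hence the oscillation of $\log(Q_ag/Q_af)(x)$ over $(x,a)$ is
at most $\rho\,\mathsf d(f,g)$, where $\rho:=1-\kappa^{-2}$. Since $\val$ is
monotone and homogeneous,
\[
\mathsf d(Tf,Tg)\le\rho\,\mathsf d(f,g),\qquad
\|\log Tf-\log Tg\|\le\mathsf d(f,g)\le2\kappa^2\|f-g\|.
\]
Therefore $\|T^{n+1}f-T^{n+1}g\|\le2\kappa^4\rho^n\|f-g\|$ on $\mathcal K$,
and $T$ has a unique fixed point $f_\star$. As $T$ is a Lipschitz map from
$\mathcal L$ into $\mathcal K$, the last part of \textbf{(T)} follows.

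Finally, $(\nu(f_\star),f_\star/\nu(f_\star))$ solves \eqref{eq:E}.
Conversely, if $(\lambda,h)$ solves \eqref{eq:E} with $h$ positive, then
$\lambda h$ lies in $\mathcal K$ by \textbf{(H)} and is fixed by $T$. \qed

\subsection{Proofs of Lemma \ref{lem:eval} and Theorem \ref{thm:general}}
\label{app:general}

\begin{proof}[Proof of Lemma \ref{lem:eval}]
We use induction on $D$, the case $D=0$ being trivial. Let $f=Tg$, where
$g=\sum_ib_if_i$ and the $f_i$ have depth at most $D$. We may suppose that
$B:=\sum_i|b_i|\in(0,3]$. Let $j_0$ be the least integer with
$2^{j_0}\ge19K^2\sqrt{A+1}$, and put $j':=j+j_0$.

Fix $a\in\{0,\dots,A\}$. For $l=0,\dots,j'$, take the average of
$n_l:=\lceil\delta^{-1}2^{(2+\delta/2)(j'-l)}\rceil$ independent copies of
\[
B\,\mathrm{sgn}(b_I)\bigl[\hat f_{I,l}(Y)-\hat f_{I,l-1}(Y)\bigr].
\]
Here $Y\sim M_a(x,\cdot)$, the index $I$ is independent with
$\P(I=i)=|b_i|/B$, and $\hat f_{I,-1}:=0$. Each copy has root mean square at
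most $9K2^{-l}$. Let $\hat u_a$ be the sum of these averages. By telescoping,
its bias for $M_ag(x)$ is at most $3\cdot2^{-j'}$. Since
$\sum_{i\ge0}2^{-\delta i/2}\le4/\delta$, its variance is at most
\[
81K^2\sum_l4^{-l}/n_l\le324K^24^{-j'}.
\]
So its root mean square error is at most $19K2^{-j'}$, and that of
$\hat f_j(x):=F(x,\hat u_0,\dots,\hat u_A)$ is at most $2^{-j}$.

With $\Gamma:=C_1\delta^{-2}$, the cost is at most
\[
A+(A+1)\sum_{l=0}^{j'}n_l\cdot3\Gamma^D2^{(2+\delta)l}
\le25(A+1)8^{j_0}\delta^{-2}\,\Gamma^D2^{(2+\delta)j}.
\]
Take $C_1:=25(A+1)8^{j_0}$. The claim about $\nu(f)$ follows by using
$[\hat u_0]_{-K}^K$ with $g=f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $\eps$ small enough that $\eta\le1/2$.

\emph{Depth.} The argument of $T$ in $f_{k,\alpha}$ is a combination of $f_k$
and of $f_l,g_l$ for $l\in J$. The moduli of its coefficients sum to at most
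$1+2\sum_{l<k}\eta^{k-l}\le3$. So $f_{k,\alpha}$ is a recipe. A stage adds one
to the depth, or $m+1$ if it enlarges $J$. All recipes that occur therefore
have depth at most $D:=n+1+m(d+1)$.

\emph{Accuracy.} Suppose that all estimates made in step 2 are accurate. We
show by induction that $\|f_k-f_\star\|_2\le s_k$. This is true for $k=0$. If
it holds at $k$, then \eqref{eq:lip} and \textbf{(T)} give
\[
\|g_k-f_\star\|\vee\|Tg_k-f_\star\|\le K^3\rho^{m-1}s_k\le s_{k+1}/4,
\]
and so $\|e_k\|_2\le2$. In both cases of step 3 we have
$\|f_{k+1}-Tg_k\|_2\le5s_{k+1}/8$, which completes the induction.

If $k$ is added to $J$, then $\|f_{k,\alpha}-Tg_k\|_2>3s_{k+1}/8$ for every
$\alpha$ on the grid. Rounding any $\alpha\in[-1,1]^J$ to the grid changes
$f_{k,\alpha}$ by at most $2K^2ds_k/q\le s_{k+1}/8$. By \eqref{eq:lip}, every
$\alpha\in[-1,1]^J$ thus satisfies
\[
Ks_k\Bigl|e_k-\sum_{l\in J}\alpha_le_l\Bigr|_M
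\ge\|Tg_k-f_{k,\alpha}\|_2>s_{k+1}/4,
\]
where $J$ is the set before $k$ is added. Lemma \ref{lem:few} with
$\theta=\eta/(4K)$ shows that $|J|$ never exceeds $d$. So the output is
$Tf_n$, and $\|Tf_n-f_\star\|\le K^2s_n\le\eps$.

\emph{The estimates in step 2.} There are at most $n(2q+1)^d$ of them. Put
$p_0:=[20n(2q+1)^d]^{-1}$ and $u:=f_{k,\alpha}-Tg_k$. If the estimates at
earlier stages were accurate, then $\|u\|\le2K^2(d+1)s_k$ by \eqref{eq:lip}.

Draw $N_0:=\lceil(32K^2(d+1)/(\eta p_0))^2\rceil$ points from $\nu$, with
empirical measure $\hat\nu$. At each point evaluate both recipes by Lemma
\ref{lem:eval}, using the least $j\ge0$ with $2^{-j}\le p_0s_{k+1}/32$. Report
the root mean square of the differences.

The evaluation errors change the reported value by at most $2^{1-j}$ in mean.
If $\|u\|_2>0$, the sampling error satisfies
\[
\E\bigl|\hat\nu(u^2)^{1/2}-\|u\|_2\bigr|
\le\frac{\E|\hat\nu(u^2)-\nu(u^2)|}{\|u\|_2}\le\frac{\|u\|}{\sqrt{N_0}},
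\]
and if $\|u\|_2=0$ it vanishes. So the mean absolute error is at most
$p_0s_{k+1}/8$, and the estimate is inaccurate with probability at most $p_0$.
By a union bound, all estimates are accurate with probability at least $0.95$.

\emph{Cost.} We have $d=O(L^{2/3})$ and $m=O(\log L)$. Hence
$D=(3+o(1))L/\log L$ and $\log(1/p_0)=O(L^{2/3}\log L)$. The number of
evaluations of recipes is $\exp(O(L^{2/3}\log L))$, and each uses a level with
$2^j\le\eps^{-1}\exp(O(L^{2/3}\log L))$. Take $\delta=1/\log L$ in Lemma
\ref{lem:eval}. The logarithm of the total cost, including the final
estimates of $f(x)$ and $\nu(f)$, is at most
\[
(2+\delta)L+(D+1)\log(C_1\delta^{-2})+O(L^{2/3}\log L)
=2L+(6+o(1))\frac{L\log\log L}{\log L}.\qedhere
\]
\end{proof}

\subsection{Auxiliary results and proof of Theorem \ref{thm:disc}}\label{app:disc}

Here $C$ denotes a constant depending only on $(A,\kappa,\beta)$, whose value
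may change. We write $\P_x,\E_x$ when the actions are generated at $x$, and
$\P_\nu,\E_\nu$ when $x\sim\nu$. Define
\begin{gather*}
g_j:=\max_aW_j(x,a)-W_j(x,a_j),\qquad X_j:=W_{j-1}(x,a_j)-W_{j-1}(x,a_{j-1}),\\
\omega_j:=\E_\nu\bigl[X_j^2/t_{j-1}^2+4\,\I[a_j\ne a_{j-1}]\bigr].
\end{gather*}
The number $\omega_j$ depends on $\theta_1,\dots,\theta_{j-1}$ only. Call
$\theta_j$ \emph{correct} if $\omega_j\le\theta_j^2\le\omega_j+3/n$. In the
next three lemmas, $\theta_1,\dots,\theta_k$ are fixed and correct, where
$0\le k\le n$.

Let $P_j$ be the transition kernel of $\pi_j$. Let
$T_jV(x):=\E_x[r_{a_j}(x)+\beta M_{a_j}V(x)]$, so that $T_jV_j=V_j$. For
every $V\in\mathcal L$,
\begin{equation}
V_j-V=\sum_{s\ge0}(\beta P_j)^s(T_jV-V).\label{eq:pd}
\end{equation}

\begin{lem}\label{lem:var}
For all $x,a$ and $i\le k$, the estimate $\widehat W_i(x,a)$ has mean
$W_i(x,a)$ and variance at most $t_i^2$.
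\end{lem}

\begin{proof}
We use induction on $i$. We have $\E\xi_0=W_0$ and $|\xi_0|\le H$. Let
$1\le j\le i$. Since $\E_yX_j=(T_jV_{j-1}-V_{j-1})(y)$, identity
\eqref{eq:pd} and the induction hypothesis give
\[
\E\xi_j(x,a)=\beta M_a(V_j-V_{j-1})(x)=W_j(x,a)-W_{j-1}(x,a).
\]
Summing over $j$ gives the mean.

Given $Y$ and the actions there, the bracket defining $\xi_j$ has mean $X_j$
and variance at most $4t_{j-1}^2\I[a_j\ne a_{j-1}]$. The law of $Y$ is at most
$\kappa\nu$. So $\E\xi_j^2\le\kappa H^2t_{j-1}^2\omega_j$, and the variance of
$\widehat W_i(x,a)$ is
\[
\sum_{j=0}^i\frac{\E\xi_j^2}{\mu_{i,j}}
\le\frac{t_i^2}{B_i}\Bigl(1+\sum_{j=1}^i\theta_jB_{j-1}\Bigr)=t_i^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sum}
Put $W_\star(x,a):=r_a(x)+\beta M_aV_\star(x)$. Then $\|W_j-W_\star\|\le Ct_j$
for $0\le j\le k+1$, and $\E_\nu X_j^4\le Ct_j^4$ for $1\le j\le k+1$.
Moreover
\[
\sum_{j=0}^k\P_\nu(g_j>t_j)\le C,\qquad\sum_{j=1}^{k+1}\omega_j\le C.
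\]
For $j\le k$, the mean number of copies of $\widehat W_j$ used to obtain
$a_{j+1}$ from $a_j$ is, under $\P_\nu$, at most $C\gamma_j$, where
$\gamma_j:=1+R^2\P_\nu(g_j>t_j)$.
\end{lem}

\begin{proof}
\emph{One improvement step.} Fix $x$ and $j\le k$, and imagine that all of
$Z_1,\dots,Z_R$ are generated. A median of five is far from the mean only if
three of the five averages are. So Lemma \ref{lem:var} and Chebyshev's
inequality give
\begin{equation}
\P_x\Bigl(\max_a|Z_i(a)-W_j(x,a)|>ut_j\Bigr)
\le\frac{10A}{(3Aiu^2)^3}\le\frac1{2i^3u^6}.\label{eq:med}
\end{equation}
Thus $U:=\max_{i,a}|Z_i(a)-W_j(x,a)|/t_j$ satisfies $\P_x(U>u)\le u^{-6}$.
Whether or not the loop stops,
\begin{equation}
\max_aW_j(x,a)-W_j(x,a_{j+1})\le(3+2U)t_j.\label{eq:greedy}
\end{equation}
If $g_j\le t_j$, then by \eqref{eq:med} with $u=1$ each round stops with
probability at least $1/2$. In that case the action changes with probability
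at most $2^{-R}\le1/n$, and the mean number of copies is at most
$\sum_i15Ai2^{1-i}=60A$. The number of copies never exceeds $15AR^2$. This
proves the last claim.

\emph{Convergence.} Let $T_\star V:=\max_a(r_a+\beta M_aV)$. Taking means in
\eqref{eq:greedy} gives $T_{j+1}V_j\ge T_\star V_j-6t_j\ge V_j-6t_j$. Use
\eqref{eq:pd} for $V_{j+1}-V_j$, with the first of these bounds in the term
$s=0$ and the second in the other terms. This yields
$V_{j+1}\ge T_\star V_j-6Ht_j$. Since $V_{j+1}\le V_\star$,
\[
\|V_\star-V_{j+1}\|\le\beta\|V_\star-V_j\|+6Ht_j.
\]
As $t_{j+1}/t_j=(1+\beta)/2>\beta$, it follows that
$e_j:=\|W_j-W_\star\|\le Ct_j$ for $j\le k+1$.

\emph{Summation over levels.} Let $\Delta(x,a):=V_\star(x)-W_\star(x,a)$,
which lies in $[0,2H]$. By \eqref{eq:greedy},
$\Delta(x,a_{j+1})\le C(1+U)t_{j+1}$. Hence, whenever $\Delta(x,a)>0$,
\[
\P_x(a_j=a)\le C\min\{1,(t_j/\Delta(x,a))^6\},\qquad0\le j\le k+1.
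\]
Summing two geometric series for each $a$, we obtain
\begin{equation}
\sum_{j=0}^{k+1}\E_x\bigl[(\Delta(x,a_j)/t_j)^p\bigr]\le C,\qquad p=2,4,\label{eq:scales}
\end{equation}
uniformly in $x$. Next, $(V_\star-T_jV_\star)(y)=\E_y\Delta(y,a_j)$. So
\eqref{eq:pd} with $V=V_\star$, together with \textbf{(U)}, gives
$e_j\le\kappa H\,\E_\nu\Delta(x,a_j)$. By \eqref{eq:scales} and Jensen's
inequality, $\sum_j(e_j/t_j)^2\le C$.

The remaining claims follow from these bounds and the inequalities
\begin{gather*}
g_j\le\Delta(x,a_j)+2e_j,\qquad
|X_{j+1}|\le\Delta(x,a_j)+\Delta(x,a_{j+1})+2e_j,\\
\P_\nu(g_j>t_j)\le\E_\nu g_j^2/t_j^2,\qquad
\P_\nu(a_{j+1}\ne a_j)\le\P_\nu(g_j>t_j)+1/n.\qedhere
\end{gather*}
\end{proof}

\begin{lem}\label{lem:cost}
For all $x$ and $i\le k$, the mean cost of $\widehat W_i(x,\cdot)$ is at most
$t_i^{-2}e^{C\sqrt n}$.
\end{lem}

\begin{proof}
Let $c_i$ be one plus the supremum over $x$ of this mean cost. The mean cost
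of $\xi_0$ is at most $C$. For $j\ge1$, the routine $\xi_j$ generates actions
at $S+1$ states, each with law at most $\kappa\nu$. By Lemma \ref{lem:sum} its
mean cost is at most $C\sum_{l<j}\gamma_lc_l$. Put
\[
u_i:=\max_{l\le i}\frac{c_lt_l^2}{B_l},\qquad
\bar\gamma_j:=\sum_{l<j}\gamma_l\Bigl(\frac{t_{j-1}}{t_l}\Bigr)^2.
\]
Since $B_l$ increases with $l$, the definition of $\mu_{i,j}$ gives
\[
u_i\le C+C\sum_{j=1}^i\theta_j\bar\gamma_ju_{j-1},\qquad\text{and hence}\qquad
u_k\le C\exp\Bigl(C\sum_{j=1}^k\theta_j\bar\gamma_j\Bigr).
\]
By Lemma \ref{lem:sum} and correctness, $\sum_j\theta_j^2\le C$. So
$\max_j\theta_j\le C$ and, by the Cauchy-Schwarz inequality,
$\sum_j\theta_j\le C\sqrt n$. Therefore $B_k\le e^{C\sqrt n}$ and
\[
\sum_j\theta_j\bar\gamma_j\le C\sum_j\theta_j+CR^2\sum_l\P_\nu(g_l>t_l)
\le C\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
We first describe the pilot runs. Suppose that $\theta_1,\dots,\theta_{j-1}$
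have been chosen. Draw $x\sim\nu$ and generate $a_0,\dots,a_j$ there. From two
fresh copies of $\widehat W_{j-1}(x,\cdot)$ form conditionally independent
unbiased estimates $\hat X,\hat X'$ of $X_j$. Then
\[
\hat X\hat X'/t_{j-1}^2+4\,\I[a_j\ne a_{j-1}]
\]
has mean $\omega_j$. If the earlier choices are correct, its second moment is
at most $C$, by Lemmas \ref{lem:var} and \ref{lem:sum}. Let $\hat\omega_j$ be
the average of $n^4$ independent copies, and set
$\theta_j^2:=(\hat\omega_j\vee0)+2/n$. By Chebyshev's inequality this choice
is incorrect with conditional probability at most $C/n^2$. So all $n$ choices
are correct with probability at least $1-C/n$.

On that event the output has root mean square error at most $Ct_n$, by Lemmas
\ref{lem:var} and \ref{lem:sum}. Take the least $n$ for which this is at most
$\eps/10$. Then $n$ is of order $L$ and $t_n^{-2}\le C\eps^{-2}$.

By Lemmas \ref{lem:sum} and \ref{lem:cost}, the mean number of calls made
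while all earlier choices are correct is at most $\eps^{-2}e^{C\sqrt L}$; the
pilot runs contribute only a power of $n$ as a factor. Abandon the computation
if its cost reaches twenty times this bound. The total probability of failure
is at most $C/n+1/100+1/20$, which is below $1/4$ for small $\eps$.
\end{proof}

\subsection{Auxiliary results and proof of Theorem \ref{thm:lower}}

By duplicating an action we may take $A=2$, and we label the actions $a=\pm1$.
We build a model with $D$ hidden layers, through which a weak signal must
pass. Each layer reduces the information obtainable per call by more than it
reduces the square of the signal. Arguments of this general form are used for
broadcasting on trees \cite{EKPS} and for composed query problems \cite{BB}.

\subsubsection*{The model}

Fix integers $D,\ell\ge1$. Put $p:=1/(4D\ell)$ and
$b:=\min\{1/2,1-1/\kappa\}$. Define a probability measure $\mu$ on a finite
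set of \emph{types} as follows.
\begin{itemize}
\item Two types $\circ$ and $\ast$ have mass $1/4$ each.
\item Two types $+$ and $-$ have mass $1/8$ each.
\item For $1\le i\le D$ and $1\le k\le\ell$, the types $(i,k,\zeta)$ with
$\zeta=-1,0,1$ have masses $p/4$, $p/2$, $p/4$.
\end{itemize}
Let $\psi_0(\pm):=\pm1$ and $\psi_i(i,k,\zeta):=2^{k-\ell}(2|\zeta|-1)$, with
each function vanishing elsewhere. Then $|\psi_i|\le1$ and $\mu(\psi_i)=0$.
For a parameter $|\sigma|\le b$, let the density of $M_a(y,\cdot)$ with
respect to $\mu$ be
\[
1+a\zeta b2^{-k}\psi_{i-1}\ \text{ if }y=(i,k,\zeta),\qquad
1+\sigma\psi_D\ \text{ if }y=\ast,\qquad1\ \text{ otherwise.}
\]
Take $r_a=\psi_0$ and $G_a=1+b\psi_0$. Then \textbf{(H)} holds with $\nu=\mu$.

\begin{lem}\label{lem:sep}
Let $\gamma:=\frac12bp\ell2^{-\ell}$ and $0<s\le b$. There is
$c_1=c_1(\kappa,\beta)>0$ such that each of $\lambda_\star$, $\varsigma_\star$
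and $V_\star(\circ)$ changes by at least $s\,c_1(c_1\gamma)^D$ between
$\sigma=-s$ and $\sigma=s$.
\end{lem}

\begin{proof}
For a function $f$ put $w_i:=\mu(\psi_if)$. Then $\max_aM_af=\mu(f)+\Xi$,
where $\Xi(i,k,\zeta)=b2^{-k}|\zeta w_{i-1}|$, $\Xi(\ast)=\sigma w_D$, and
$\Xi=0$ elsewhere. With $\chi:=\frac12bp\sum_{k=1}^{\ell}2^{-k}\le1$, we have
\[
\mu(\psi_0\Xi)=0,\qquad\mu(\psi_i\Xi)=\gamma|w_{i-1}|\quad(i\ge1),\qquad
\mu(\Xi)=\chi\sum_{i<D}|w_i|+\sigma w_D/4.
\]
For $f=V_\star=\psi_0+\beta\mu(V_\star)+\beta\Xi$, this gives
$w_i=(\beta\gamma)^i/4$ and $V_\star(\circ)=\beta^2H\mu(\Xi)$. For $f=v_\star$
it gives $w_i=\gamma^i/4$ and $\varsigma_\star=\mu(\Xi)$. These two cases
follow.

For $f=h_\star$ we have $\lambda_\star h_\star=1+b\psi_0+\Xi$. So
$w_i=w_i(\lambda_\star)$, where $w_i(\lambda):=\frac b4\gamma^i\lambda^{-i-1}$,
and $\lambda_\star$ is a zero of
\[
\Psi_\sigma(\lambda):=\lambda-1-\chi\sum_{i<D}w_i(\lambda)-\sigma w_D(\lambda)/4.
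\]
Evaluating \eqref{eq:E} at the maximum and minimum of $h_\star$ shows that
$\lambda_\star\in[1/2,3/2]$. Since $\gamma\le1/32$, the derivative of
$\Psi_\sigma$ is bounded on this interval by an absolute constant. On the same
interval, $|\Psi_s-\Psi_{-s}|\ge\frac{sb}{12}(2\gamma/3)^D$. So the two zeros
are at least an absolute constant times this far apart.
\end{proof}

\subsubsection*{Information in a tree}

Consider a rooted tree in which each vertex has children indexed by
$(a,j)\in\{\pm1\}\times\mathbb N$. Given the type $y$ of a vertex, its children
have independent types with laws $M_a(y,\cdot)$, taken with $\sigma=0$.
\emph{Inspecting} a vertex reveals its \emph{mark}, which says whether its type
is $+$, $-$, $\ast$ or none of these. A \emph{strategy} is a deterministic
adaptive rule for inspecting a bounded number $\tau$ of vertices. Its
\emph{transcript} $\omega$ lists these vertices and their marks.

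Let $\P_y(\omega)$ be the probability that the listed vertices carry the
listed marks when the root has type $y$. It does not depend on the strategy.
Put $\P_\mu:=\sum_y\mu(y)\P_y$ and
\[
z_i(\omega):=\sum_y\mu(y)\psi_i(y)\P_y(\omega)\big/\P_\mu(\omega)\in[-1,1].
\]
If the law of the root is changed from $\mu$ to $(1+t\psi_i)\mu$, the
probability of $\omega$ is multiplied by $1+tz_i(\omega)$.

\begin{lem}\label{lem:info}
For $0\le i\le D$ and every strategy, $\E_\mu z_i^2\le I_i\,\E_\mu\tau$, where
$I_i:=(90p4^{-\ell})^i$.
\end{lem}

\begin{proof}
The empty transcript has $z_0=0$, so $z_0^2\le\tau$. Let $i\ge1$ and assume
the claim for $i-1$.

Under $\P_\circ$, the subtrees below the children $u=(a,j)$ of the root are
independent, each with law $\P_\mu$. Let $Z_u(n)$ be $a$ times the value of
$z_{i-1}$ on that part of the first $n$ inspections which lies in subtree $u$.
By independence, $aZ_u(n)$ is the conditional mean of $\psi_{i-1}$ at $u$ given
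all of the first $n$ inspections. So the $Z_u$ are martingales started from
zero, and at most one of them moves at each step. Their sum $S(n)$ is thus a
martingale with increments at most $2$ in modulus.

Write $Z_u$ and $S$ for the final values, and put $V:=\sum_uZ_u^2$. Then
$\E_\circ S^2=\E_\circ V$. Given all the other subtrees, the inspections in
subtree $u$ form a strategy for that subtree. The induction hypothesis
therefore gives
\begin{equation}
\E_\circ V\le I_{i-1}\E_\circ\tau\le4I_{i-1}\E_\mu\tau.\label{eq:V}
\end{equation}
Let $\bar S:=\max_n|S(n)|$ and $Y:=\bar S^2+V$. By Doob's inequality,
$\E_\circ Y\le5\E_\circ V$.

The types $(i,k,\zeta)$ and $\circ$ have the same mark. So the likelihood
ratio of $\P_{(i,k,\zeta)}$ to $\P_\circ$ is $\prod_u(1+\zeta b2^{-k}Z_u)$. Let
$\Lambda_k$ be its average over $\zeta=\pm1$. Then
\[
\sum_y\mu(y)\psi_i(y)\P_y=\P_\circ\cdot\frac p2\sum_k2^{k-\ell}(\Lambda_k-1),
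\qquad\P_\mu\ge\P_\circ\cdot\frac p2\sum_k(\Lambda_k+1).
\]
By the Cauchy-Schwarz inequality,
\begin{equation}
\E_\mu z_i^2\le\frac p2\,4^{-\ell}\sum_{k=1}^\ell4^k\,
\E_\circ\frac{(\Lambda_k-1)^2}{\Lambda_k+1}.\label{eq:cs}
\end{equation}
Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, we have
\[
e^{-4^{-k}V}\le\Lambda_k\le\cosh(b2^{-k}S),
\]
and likewise at intermediate times. On $\{\bar S\le2^k\}$ this implies
$|\Lambda_k-1|\le\min\{1,4^{-k}Y\}$.

On $\{\bar S>2^k\}$, bound the fraction in \eqref{eq:cs} by $\Lambda_k+1$. At
the first time that $|S(n)|>2^k$ we have $|S(n)|\le2^k+2$, so the martingale
$\Lambda_k$ is then at most $\cosh1<2$. By optional stopping, this event
contributes at most $3\P_\circ(\bar S>2^k)$. On it, $4^{-k}Y\ge1$. Hence
\[
\sum_k4^k\,\E_\circ\frac{(\Lambda_k-1)^2}{\Lambda_k+1}
\le3\,\E_\circ\sum_k4^k\min\{1,4^{-k}Y\}^2\le9\,\E_\circ Y\le45\,\E_\circ V.
\]
Combine this with \eqref{eq:V} and \eqref{eq:cs}.
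\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Hiding the types.} Let $\X=\{1,\dots,n\}$, with $n$ such that every
$n\mu(y)$ is an integer, and take $x=1$. Assign types to states uniformly at
random, subject to $n\mu(y)$ states having type $y$ and state $1$ having type
$\circ$. Lift the densities, rewards and potentials to $\X$. Then \textbf{(H)}
holds with $\nu$ uniform, and the targets are those of Lemma \ref{lem:sep}.

An algorithm of cost $N$ meets at most $2N+1$ states. Generate their types as
they are met. A returned state has been met before with probability $O(N/n)$.
Otherwise, by symmetry, its label is uniform among the unused labels,
independently of its type. A new state named by the algorithm has a type whose
law is within $O(N/n)$ of $\mu$ in total variation. So, up to an event whose
probability vanishes as $n\to\infty$, the simulator can be replaced by the
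following one.

Take independent trees as above: one with root type $\circ$ for state $1$, a
sequence of \emph{free} trees with root law $\mu$, and a sequence of
\emph{source} trees with root law $(1+\sigma\psi_D)\mu$. A draw from $\nu$, or
a newly named state, is the root of the next free tree. A call at a vertex
with action $a$ first inspects that vertex. If its mark is $\ast$, the call
returns the root of the next source tree. Otherwise it returns the next unused
child $(a,j)$. Returned vertices get uniformly chosen unused labels. There are
at most $N$ inspections, and the marks determine all the rewards and
potentials reported.

\emph{Testing the sign of $\sigma$.} Fix the randomness of the algorithm and of
the labels, and let $\P^\sigma$ be the law of the transcript. Then
$d\P^\sigma/d\P^0=\prod_u(1+\sigma Z_u)$, where $Z_u$ is now the value of $z_D$
on the transcript of source tree $u$. Conditioning on the other trees, as for
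\eqref{eq:V}, gives $\E^0Z_u=0$ and $\E^0\sum_uZ_u^2\le I_DN$. Thus
\[
\mathcal{KL}(\P^0\,\|\,\P^\sigma)=-\E^0\sum_u\log(1+\sigma Z_u)\le\sigma^2I_DN.
\]
By Pinsker's inequality, the probability of any event differs between
$\sigma=s$ and $\sigma=-s$ by at most $(2s^2I_DN)^{1/2}$. This remains true
after averaging over the randomness that we fixed.

Put $\Delta_D:=c_1(c_1\gamma)^D$ and $s:=3\eps/\Delta_D$, and suppose that
$s\le b$. By Lemma \ref{lem:sep}, the algorithm distinguishes $\sigma=s$ from
$\sigma=-s$ with probability at least $3/4$. Letting $n\to\infty$, we obtain
$2s^2I_DN\ge1/4$, that is,
\[
N\ge\frac{\Delta_D^2}{72\,\eps^2I_D}
=\frac{c_1^2}{72\,\eps^2}\Bigl(\frac{c_1^2b^2\ell}{1440\,D}\Bigr)^D.
\]

\emph{Choice of parameters.} Take $\ell=\ell_0D$, with the integer $\ell_0$ so
large that $c_1^2b^2\ell_0/1440\ge e$. Then $\log(1/\Delta_D)\le C_2D^2$ for
some $C_2=C_2(\kappa,\beta)$. Take $D=\lfloor\sqrt{L/(2C_2)}\rfloor$. For small
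$\eps$ we have $D\ge1$ and $s\le3\sqrt\eps\le b$. Hence
$N\ge c_1^2e^D/(72\eps^2)$, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} V. Anantharam and V. S. Borkar. A variational formula for
risk-sensitive reward. \emph{SIAM J. Control Optim.}, 55, 2017.

\bibitem{And} D. G. Anderson. Iterative procedures for nonlinear integral
equations. \emph{J. ACM}, 12, 1965.

\bibitem{BJKK} C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte
Carlo methods with polynomial runtime for Bellman equations of discrete time
high-dimensional stochastic optimal control problems. \emph{Appl. Math.
Optim.}, 91:26, 2025.

\bibitem{BSZ} D. Belomestny, J. Schoenmakers and V. Zorina. Weighted mesh
algorithms for general Markov decision processes: convergence and
tractability. \emph{J. Complexity}, 88:101932, 2025.

\bibitem{BB} S. Ben-David and E. Blais. A tight composition theorem for the
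randomized query complexity of partial functions. In \emph{FOCS}, 2020.

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Neuro-Dynamic
Programming}. Athena Scientific, 1996.

\bibitem{Bir} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans.
Amer. Math. Soc.}, 85, 1957.

\bibitem{Bray} R. L. Bray. A comment on ``Using randomization to break the
curse of dimensionality''. \emph{Econometrica}, 90, 2022.

\bibitem{BG} M. Broadie and P. Glasserman. A stochastic mesh method for
pricing high-dimensional American options. \emph{J. Comput. Finance}, 7, 2004.

\bibitem{DHK} V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear
optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem{DD} P. Del Moral and A. Doucet. Particle motions in absorbing medium
with hard and soft obstacles. \emph{Stoch. Anal. Appl.}, 22, 2004.

\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting
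on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10, 2000.

\bibitem{Gil} M. B. Giles. Multilevel Monte Carlo path simulation.
\emph{Oper. Res.}, 56, 2008.

\bibitem{GVM} J.-B. Grill, M. Valko and R. Munos. Blazing the trails before
beating the path: sample-efficient Monte-Carlo planning. In \emph{NIPS}, 2016.

\bibitem{Hei} S. Heinrich. Monte Carlo complexity of global solution of
integral equations. \emph{J. Complexity}, 14, 1998.

\bibitem{HM} R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision
processes. \emph{Management Sci.}, 18, 1972.

\bibitem{KL} S. Kakade and J. Langford. Approximately optimal approximate
reinforcement learning. In \emph{ICML}, 2002.

\bibitem{KMN} M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm
for near-optimal planning in large Markov decision processes. \emph{Machine
Learning}, 49, 2002.

\bibitem{MRZ} M. Meunier, C. Reisinger and Y. Zhang. Efficient learning for
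entropy-regularized Markov decision processes via multilevel Monte Carlo.
arXiv:2503.21224, 2025.

\bibitem{MS} R. Munos and C. Szepesv\'ari. Finite-time bounds for fitted value
iteration. \emph{J. Mach. Learn. Res.}, 9, 2008.

\bibitem{Rust} J. Rust. Using randomization to break the curse of
dimensionality. \emph{Econometrica}, 65:487--516, 1997.

\bibitem{SW} Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo
for repeatedly nested expectations. In \emph{ICML}, 2023.

\bibitem{WK} N. Whiteley and N. Kantas. Calculating principal eigen-functions
of non-negative integral kernels: particle approximations and applications.
\emph{Math. Oper. Res.}, 42, 2017. arXiv:1202.6678.

\bibitem{Win} R. Winther. Some superlinear convergence results for the
conjugate gradient method. \emph{SIAM J. Numer. Anal.}, 17, 1980.

\bibitem{P1} \emph{The cost of solving a discounted Bellman equation at one
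state}. Preprint, arXiv:2612.24076.

\bibitem{P2} \emph{When does noise make optimal planning easier?} Preprint,
arXiv:2612.32437.

\bibitem{P3} \emph{Where curvature matters in adaptive estimation of nested
expectations}. Preprint, arXiv:2612.50848.

\end{thebibliography}

\end{document}
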